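\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\Alph}{\mathcal{A}}
\newcommand{\Filt}{\mathcal{F}}
\newcommand{\Suff}{\mathcal{W}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Exp}{\mathrm{E}}
\newcommand{\Ph}{\widehat{\mathrm{P}}}
\newcommand{\Eh}{\widehat{\mathrm{E}}}
\newcommand{\Cmu}{C_\mu}
\newcommand{\Ch}{\widehat{C}_N}
\newcommand{\eps}{\widehat{\epsilon}_N}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Reconstructing Infinitely Many Causal States from a Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a linear-time algorithm that reconstructs, from one sample path, the
$\epsilon$-machine of every stationary ergodic process with countably many
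causal states. It needs no synchronizing words, no mixing rate, no separation
between states, and no tuning. Almost surely, each state is eventually found
together with exactly its outgoing edges, and after $N$ symbols its transition
probabilities have error $O((\log N)^{-1/2})$. We prove that no estimator has a
faster rate on this class. When the statistical complexity is finite, the
optimal exponent doubles: $O(1/\log N)$ is attainable, and is best possible up
to a factor $\log\log N$. When the number of states is finite, the whole graph
is recovered and the parametric rate follows. The algorithm also estimates the
statistical complexity itself, with strong consistency for every stationary
ergodic process on a finite alphabet.
\end{abstract}

\noindent\textbf{Keywords:} causal states, computational mechanics, statistical
complexity, unifilar hidden Markov models, universal estimation, rates of
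convergence

\section{Introduction}

Computational mechanics identifies the pattern in a time series with its
\emph{causal states}, the classes of histories that predict the same future
\citep{CY89,SC01}. The states and their transitions form the process's
$\epsilon$-machine, and their entropy is its statistical complexity $\Cmu$.
These objects are defined for every stationary process, without choosing a model
class. Pattern discovery, in this sense, is possible just to the extent that
they can also be \emph{inferred} without choosing one.

\citet{SSC02} addressed this with the CSSR algorithm. Their convergence argument
requires that the states be finite in number, that each be identified with
certainty by some finite word, and that the user supply a bound on the lengths
of those words. They remark that they know no way to estimate $\Cmu$ short of
reconstruction. Later guarantees for recovering the machine weaken the last two
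requirements but keep the first (Section~\ref{sec:compare}). Yet even renewal
processes generally have infinitely many causal states \citep{MC15}, as do the
countable-state sources of long memory studied by \citet{TC14}.

Infinite machines present a new difficulty. Distinct states can be arbitrarily
close, while finite histories from a single state can make slightly different
predictions. Any decision to merge two histories needs a tolerance, and
ergodicity supplies no rate of convergence from which to set one. Nor does
approximate prediction settle the matter, since $\Cmu$ is discontinuous: an
arbitrarily small perturbation of a fair coin can have arbitrarily large
complexity.

We show that there is nevertheless a tolerance which works for every process. It
comes from an information inequality which holds for the \emph{empirical} word
counts, however far those are from their limits. This gives a linear-time
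algorithm that reconstructs every countable $\epsilon$-machine, and that
estimates $\Cmu$ for every ergodic process. We then determine how quickly the
transition probabilities can be learned from $N$ symbols.
\begin{center}
\begin{tabular}{lll}
Causal states & Error attained & Error no estimator attains\\
\hline
countably many & $O((\log N)^{-1/2})$ & any $\rho_N=o((\log N)^{-1/2})$\\
countably many, $\Cmu<\infty$ & $O((\log N)^{-1})$ &
  any $\rho_N=o((\log N\log\log N)^{-1})$\\
finitely many & as if the states were observed &
\end{tabular}
\end{center}
The first and third rows are attained in linear time. The second uses an
additional stage which is not efficient.

We begin with the facts about causal states that we need, and then describe the
algorithm and its running time. Next we prove its reliability, the faster rates,
and the lower bounds. We close with a comparison to earlier techniques and some
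open questions.

\section{Computational Mechanics}

Let $(X_t)_{t\in\mathbb Z}$ be stationary and ergodic, with values in an
alphabet $\Alph$ of $k\ge2$ symbols that includes $0$ and $1$. Write
$X_{s:t}=X_s\cdots X_{t-1}$, write $X_{<t}$ for the history before $t$, and let
$\Filt_t=\sigma(X_{<t})$. Logarithms are natural unless a base is shown.

If $p$ is a distribution on sequences, $p(w)$ is the probability that the
sequence begins with the word $w$. When $p(w)>0$, we write $p\cdot w$ for the
distribution of what follows, so $(p\cdot w)(v)=p(wv)/p(w)$. We compare
distributions by
\[
\|p-q\|_m=\frac12\sum_{|v|=m}|p(v)-q(v)|,\qquad
d_L(p,q)=\sum_{m=1}^{L}2^{-m}\|p-q\|_m,\qquad d=d_\infty .
\]
The metric $d$ gives the distributions on $\Alph^{\mathbb N}$ their compact weak
topology. It is convex in each argument, and
\[
d_L\le d\le\min(1,d_L+2^{-L}),\qquad |p(a)-q(a)|\le 2d_L(p,q)\quad(a\in\Alph).
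\]

\begin{definition}[Causal States]
The causal state at time $t$ is the conditional distribution
$S_t=\epsilon(X_{<t})$ of $X_tX_{t+1}\cdots$ given $\Filt_t$. Its law is denoted
$\pi$. The process is \emph{countable} if $\pi$ is purely atomic. In that case
its $\epsilon$-machine has the atoms $\sigma$ as states, with an edge
$\sigma\xrightarrow{a}\sigma\cdot a$ of probability $\sigma(a)$ whenever
$\sigma(a)>0$, and
\[
\Cmu=\sum_\sigma\pi(\sigma)\log\frac1{\pi(\sigma)}\in[0,\infty].
\]
If the process is not countable, $\Cmu=\infty$.
\end{definition}

This is the usual definition, with each class of histories represented by its
prediction \citep{Lohr09}. The pair $(S_t,X_t)$ is stationary and ergodic, and
$S_{t+1}=S_t\cdot X_t$ almost surely.

\subsection{Properties of Causal States}

\begin{proposition}\label{prop:dichotomy}
Either the process is countable or $\pi$ has no atoms.
\end{proposition}

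\begin{proof}
If $\sigma$ is an atom and $\sigma(a)>0$, then
$\pi(\sigma\cdot a)\ge\pi(\sigma)\sigma(a)>0$. So, almost surely, $S_{t+1}$ is
an atom whenever $S_t$ is. By stationarity the event that $S_0$ is an atom is
invariant up to a null set, and so has probability $0$ or $1$.
\end{proof}

Thus a theorem about countable processes covers every ergodic process in which
even one causal state has positive probability.

The next inequality is a many-step form of the bound of \citet{Sol78} on
prediction by a dominating measure. \citet{SKLV18} use a similar chain-rule
argument to show that short histories predict well on average.

\begin{proposition}\label{prop:dom}
Let $R,Q$ be distributions on $\Alph^{2L}$ with $\alpha R\le Q$, where
$\alpha>0$. Then
\[
\sum_{|w|<L}R(w)\,d_L(R\cdot w,\,Q\cdot w)^2\le\log\frac1\alpha .
\]
\end{proposition}

\begin{proof}
Let $J_j$ be the relative entropy of $R$ with respect to $Q$ on the first $j$
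symbols. Then $0=J_0\le J_1\le\dots\le J_{2L}\le\log(1/\alpha)$. The chain rule
and Pinsker's inequality give
\[
\sum_{|w|=\ell}R(w)\|R\cdot w-Q\cdot w\|_m^2\le\tfrac12(J_{\ell+m}-J_\ell).
\]
Summing over $\ell<L$ counts each increment of $J$ at most $m$ times, giving at
most $\frac m2\log(1/\alpha)$. Finally,
$d_L^2\le\sum_{m\le L}2^{-m}\|\cdot\|_m^2$ by Jensen's inequality, and
$\sum_m m2^{-m}=2$.
\end{proof}

We also need to recognize the causal states of a machine that we build
ourselves. The following is known \citep{Lohr09}, and has a short proof here.

\begin{proposition}\label{prop:present}
Suppose a stationary process is emitted by a countable, irreducible, positive
recurrent machine in which the current state and symbol determine the next
state. Let $I_t$ be the machine's state, $\nu$ its stationary law, and
$\sigma_i$ the law of the output from state $i$. Then $S_t=\sigma_{I_t}$ almost
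surely. Hence the process is countable, and $\Cmu$ is at most the entropy
$H(\nu)$ of $I_t$.
\end{proposition}

\begin{proof}
Let $P$ be the law of $X_0X_1\cdots$. We have $\nu(i)\sigma_i\le P$ and
$\sigma_{I_\ell}=\sigma_{I_0}\cdot X_{0:\ell}$. Letting $L\to\infty$ in
Proposition~\ref{prop:dom} shows that
$\sum_\ell\Exp[d(\sigma_{I_\ell},P\cdot X_{0:\ell})^2\mid I_0=i]$ is finite for
each $i$. By bounded convergence and stationarity,
$\Exp\,d(\sigma_{I_0},P\cdot X_{-\ell:0})\to0$. By martingale convergence,
$P\cdot X_{-\ell:0}\to S_0$.
\end{proof}

\section{Causal-State Clustering}

Like CSSR, our algorithm represents a state as a set of suffixes. It differs in
three ways. It pools suffixes of all lengths below $L$, because
Proposition~\ref{prop:dom} controls a sum over lengths. Its tolerance is a power
of $\log N$, far larger than the sampling error of a typical count. And it
estimates probabilities by medians, because a minority of the suffixes in a state
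may be badly synchronized. We call it \emph{causal-state clustering} (CSC).

\subsection{The Algorithm}

The input is $X_1\cdots X_N$, with $N\ge k^{10}$. Put
\[
L=\lfloor\tfrac1{10}\log_kN\rfloor,\qquad r=L^{-1/4},\qquad n=N-2L.
\]
Ties are broken in any fixed way.

\medskip\noindent\textbf{I. Count.} For $|w|\le2L$, let $Q(w)$ be the fraction
of times $t\in\{1,\dots,n\}$ with $X_{t:t+|w|}=w$. The \emph{suffixes} are the
words in $\Suff=\{w:|w|<L,\ Q(w)>0\}$, including the empty word. A suffix has
\emph{weight} $\omega(w)=Q(w)/L$ and \emph{morph} $q_w=Q\cdot w$. The weights
sum to one.

\medskip\noindent\textbf{II. Cluster.} Initially every suffix is unassigned.
\begin{enumerate}
\item For each unassigned $w$, form the set of unassigned $w'$ with
$d_L(q_w,q_{w'})\le2r$.
\item If none of these sets has weight at least $r$, stop. Otherwise make the
heaviest one a new state $c$, set $\widehat\pi(c)=\omega(c)$, and return to
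step 1.
\end{enumerate}
The estimated state $\eps$ of a history is the state containing more than half
of its $L$ suffixes of lengths $0,\dots,L-1$. It is undefined if there is no
such state. The estimated complexity is
\[
\Ch=\sum_c\widehat\pi(c)\log\frac1{\widehat\pi(c)}
 +\Bigl(1-\sum_c\widehat\pi(c)\Bigr)\log\frac1r .
\]

\medskip\noindent\textbf{III. Connect.} For each state $c$:
\begin{enumerate}
\item For each $a\in\Alph$, let $\mathrm{med}(c,a)$ be an $\omega$-weighted
median of $q_w(a)$ over $w\in c$.
\item If $\mathrm{med}(c,a)>r$, draw an edge labeled $a$ from $c$ to the state
$c'$ that maximizes $\sum_{w\in c,\ wa\in c'}\omega(wa)$.
\item Normalize the medians over the edges drawn to obtain $\widehat p(a|c)$.
Symbols without an edge get probability zero.
\end{enumerate}

\subsection{Example: A Renewal Process with a Hidden Phase}
\label{sec:example}

Take states $(j,b)$ with $j\ge0$ and $b\in\{0,1\}$, and distinct numbers
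$p_{j,b}\in[1/4,3/4]$. State $(j,b)$ emits $1$ with probability $p_{j,b}$ and
moves to $(0,1-b)$. Otherwise it emits $0$ and moves to $(j+1,b)$. By
Proposition~\ref{prop:present} these are the causal states. Their probabilities
decay geometrically, so $\Cmu<\infty$.

There are infinitely many states, and by compactness there is no minimum
distance between them. Every word can be emitted from either phase and leaves
the phases different, so no finite word determines the state. The example
therefore lies outside the guarantees of both finite-state and memory-word
methods. Theorem~\ref{thm:main} applies to it.

\subsection{Time Complexity}

A sliding window counts the words of length $2L$ in $O(N)$ arithmetic
operations. Shorter counts follow in $O(k^{2L})$ more. There are at most $k^L$
suffixes, so all distances cost $O(k^{3L})=O(N^{3/10})$. Procedure II has at
most $1+1/r$ rounds, each costing $O(k^{2L})$, and Procedure III sorts $k$ lists
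per state. For a fixed alphabet the total is $O(N)$.

\section{Reliability and Rates of Convergence}

In the statements below, implied constants and the meaning of ``large $N$'' may
depend on the process, the state, and the sample path.

\begin{theorem}[Reconstruction]\label{thm:main}
For every stationary ergodic process on $\Alph$, the following hold almost
surely.
\begin{enumerate}
\item[(a)] $\Ch\to\Cmu$, whether $\Cmu$ is finite or infinite.
\end{enumerate}
If the process is countable, each causal state $\sigma$ has, for large $N$, a
counterpart $\phi(\sigma)=\phi_N(\sigma)$ among the estimated states, with these
properties.
\begin{enumerate}
\item[(b)] $\widehat\pi(\phi(\sigma))\to\pi(\sigma)$. The sets of histories
$\{\eps=\phi(\sigma)\}$ and $\{\epsilon=\sigma\}$ differ by a set whose
stationary probability tends to zero. In particular, distinct states eventually
have distinct counterparts.
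\item[(c)] For large $N$, $\phi(\sigma)$ has an edge labeled $a$ if and only if
$\sigma(a)>0$, and this edge leads to $\phi(\sigma\cdot a)$.
\item[(d)] $|\widehat p(a|\phi(\sigma))-\sigma(a)|=O((\log N)^{-1/2})$ for every
$a$.
\item[(e)] If there are finitely many causal states, then for large $N$ the map
$\phi$ is an isomorphism of labeled graphs.
\end{enumerate}
\end{theorem}

\begin{theorem}[Faster Rates]\label{thm:fast}
Each of the following is achieved by one procedure, which uses only the data and
the output of CSC.
\begin{enumerate}
\item[(a)] Whenever $\Cmu<\infty$, every $\sigma(a)$ is estimated with error
$O(1/\log N)$ almost surely.
\item[(b)] Whenever there are finitely many states, the number of times each
edge was used is recovered in linear time, with an error that is almost surely
bounded in $N$.
\end{enumerate}
\end{theorem}

For the lower bounds it is enough to consider one transition probability. Call a
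state $\sigma^*$ \emph{dominant} if $\pi(\sigma^*)\ge2/3$, and put
$\theta=\sigma^*(0)$. The counterpart of a dominant state is eventually the
heaviest estimated state, so the rates above apply to $\theta$.

\begin{theorem}[Optimality]\label{thm:lower}
Let $T_N=T_N(X_1\cdots X_N)$ be any sequence of estimators.
\begin{enumerate}
\item[(a)] If $\rho_N=o((\log N)^{-1/2})$, there is a countable ergodic process
with a dominant state for which $\Prob(|T_N-\theta|>\rho_N)>1/3$ for infinitely
many $N$.
\item[(b)] If $\rho_N=o((\log N\log\log N)^{-1})$, there is such a process with
$\Cmu\le1$.
\end{enumerate}
\end{theorem}

The process in Theorem~\ref{thm:lower} does not vary with $N$. The theorem thus
excludes faster rates even with process-dependent constants: apply it to a
sequence which tends to zero more slowly than the proposed rate, but still
satisfies the hypothesis.

\subsection{Convergence of the Empirical Morphs}

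Fix the sample path, and draw $(t,\ell)$ uniformly from
$\{1,\dots,n\}\times\{0,\dots,L-1\}$. Write $\Ph$ and $\Eh$ for probability and
expectation over this draw, and set
\[
A=S_t,\qquad W=X_{t:t+\ell},\qquad B=S_{t+\ell}=A\cdot W,\qquad
Y=X_{t+\ell},\qquad D=d_L(q_W,B).
\]
Then $\Ph(W=w)=\omega(w)$, and $D$ is the distance from an estimated morph to
the true state at the end of the suffix. The law of $t+\ell$ is within $L/n$ of
uniform on $\{1,\dots,n\}$, and gives no time more than mass $1/n$. The ergodic
theorem therefore applies to averages at time $t+\ell$ as well as at time $t$.
We use it for countably many functions only, and discard the exceptional null
set. Limits are taken as $N\to\infty$.

\begin{lemma}\label{lem:azuma}
For each $N$, fix at most $L+1$ measurable labelings of histories, each using at
most $k^L+1$ labels. Almost surely, for large $N$, each of these labelings $g$
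satisfies
\[
\sum_{y}\sum_{|x|=2L}\Bigl|\frac1n\sum_{t=1}^n\one[g(X_{<t})=y]
\bigl(\one[X_{t:t+2L}=x]-S_t(x)\bigr)\Bigr|\le N^{-1/10}.
\]
\end{lemma}

\begin{proof}
Fix $g,y,x$, and restrict $t$ to one residue class modulo $2L$. The summands are
then martingale differences bounded by one. By Azuma's inequality, their sum
exceeds $N^{0.55}$ in absolute value with probability at most
$2\exp(-N^{0.1}/2)$. There are polynomially many such sums, so by the
Borel--Cantelli lemma none exceeds $N^{0.55}$ for large $N$. The left side is
then at most $(k^L+1)k^{2L}\cdot2LN^{0.55}/n=O(LN^{-0.15})$.
\end{proof}

Suppose for now that the process is countable. Let
\[
V=\{\sigma:\pi(\sigma)\ge k^{-L}\},\qquad \alpha_\sigma=\Ph(A=\sigma).
\]
Then $|V|\le k^L$, every state eventually lies in $V$, and $\alpha\to\pi$ in
$\ell^1$ by Scheff\'e's lemma. When $\alpha_\sigma>0$, let $Q_\sigma$ be the
empirical law of $X_{t:t+2L}$ over the times $t\le n$ with $S_t=\sigma$. Label
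each history by its state, giving all states outside $V$ one common label.
Lemma~\ref{lem:azuma} yields
\begin{equation}\label{eq:fit}
\sum_{\sigma\in V}\alpha_\sigma\sum_{|x|=2L}|Q_\sigma(x)-\sigma(x)|\le N^{-1/10}.
\end{equation}

\begin{lemma}[Empirical Synchronization]\label{lem:sync}
For a countable process, almost surely,
\[
\lim_{K\to\infty}\limsup_{N\to\infty}\Ph\bigl(D>K/\sqrt L\bigr)=0 .
\]
If $\Cmu<\infty$, then also $\Eh D^2=O(1/L)$.
\end{lemma}

\begin{proof}
The windows counted in $Q_\sigma$ are among those counted in $Q$, so
$\alpha_\sigma Q_\sigma\le Q$ on every sample path. Proposition~\ref{prop:dom}
gives
\[
\Eh\bigl[d_L(q_W,Q_\sigma\cdot W)^2;\,A=\sigma\bigr]
\le\frac{\alpha_\sigma}{L}\log\frac1{\alpha_\sigma}.
\]
For any two distributions $R,R'$ on $\Alph^{2L}$ with $R\ll R'$, the triangle
inequality gives
\[
\sum_{|w|=\ell}R(w)\|R\cdot w-R'\cdot w\|_m\le\sum_x|R(x)-R'(x)|
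\qquad(\ell+m\le2L).
\]
Almost surely $Q_\sigma\ll\sigma$, so \eqref{eq:fit} implies
$\Eh[d_L(Q_A\cdot W,B);A\in V]\le N^{-1/10}$. As $d_L\le1$, we obtain, for every
$F\subseteq V$,
\begin{equation}\label{eq:sync}
\Eh[D^2;\,A\in F]\le\frac2L\sum_{\sigma\in F}\alpha_\sigma\log\frac1{\alpha_\sigma}
+2N^{-1/10}.
\end{equation}
For a fixed finite $F$, Markov's inequality now bounds the upper limit in the
lemma by $1-\pi(F)+2|F|/K^2$. Let $K\to\infty$, and then let $F$ exhaust the
states.

If $\Cmu<\infty$, Gibbs' inequality and the ergodic theorem give
\[
\sum_\sigma\alpha_\sigma\log\frac1{\alpha_\sigma}\le\Eh\log\frac1{\pi(A)}\to\Cmu .
\]
Markov's inequality applied to $\log(1/\pi(A))$ gives $\Ph(A\notin V)=O(1/L)$.
Take $F=V$ in \eqref{eq:sync}.
\end{proof}

The proof uses no rate for the convergence $\alpha\to\pi$. This is why no mixing
assumption is needed.

Put $\beta=\Ph(D>r)$. Since $L=r^{-4}$, Lemma~\ref{lem:sync} shows that
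\begin{equation}\label{eq:beta}
\beta\to0\ \text{ for every countable process},\qquad
\beta=O(r^2)\ \text{ if }\Cmu<\infty .
\end{equation}

\subsection{Recovery of the States and Transitions}

For a causal state $\sigma$, define
\[
\Suff_\sigma=\{w\in\Suff:d_L(q_w,\sigma)\le r\},\qquad
G_\sigma=\{B=\sigma,\ D\le r\}.
\]
Then $\omega(\Suff_\sigma)\ge\Ph(G_\sigma)\to\pi(\sigma)$. The morphs in
$\Suff_\sigma$ are within $2r$ of each other. So, as long as all of
$\Suff_\sigma$ is unassigned, Procedure II has a candidate set of weight at least
$\Ph(G_\sigma)$. For large $N$ this exceeds $r$, and the procedure cannot stop
before some state meets $\Suff_\sigma$. Let $\phi(\sigma)$ be the first that
does. By the greedy rule,
\begin{equation}\label{eq:heavy}
\widehat\pi(\phi(\sigma))\ge\Ph(G_\sigma).
\end{equation}

\begin{lemma}\label{lem:match}
For each $\sigma$,
$\Ph\bigl(\{W\in\phi(\sigma)\}\,\triangle\,\{B=\sigma\}\bigr)\to0$.
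\end{lemma}

\begin{proof}
The morphs in $\phi(\sigma)$ are within $4r$ of each other, and one is within
$r$ of $\sigma$. So $W\in\phi(\sigma)$ and $D\le r$ imply $d_L(B,\sigma)\le6r$.
Therefore
\[
\Ph(W\in\phi(\sigma),\,B\ne\sigma)\le\beta+\Ph\bigl(0<d(B,\sigma)\le6r+2^{-L}\bigr).
\]
For each $j$, the upper limit of the last term is at most
$\pi\{\sigma':0<d(\sigma',\sigma)\le1/j\}$. These sets decrease to the empty set,
so the left side tends to zero. By \eqref{eq:heavy},
$\Ph(W\in\phi(\sigma))\ge\Ph(B=\sigma)-\beta$, so the other half of the
symmetric difference also has vanishing probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)--(e)]
\emph{(b)} Lemma~\ref{lem:match} gives $\widehat\pi(\phi(\sigma))\to\pi(\sigma)$.
Let $(X',S')$ be an independent copy of the process and its states, and let
$\ell$ be uniform on $\{0,\dots,L-1\}$. By \eqref{eq:fit} and $\alpha\to\pi$, the
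law of $(A,W)$ under $\Ph$ is within $o(1)$, in total variation, of that of
$(S'_0,X'_{0:\ell})$. By stationarity, the law of $(W,B)$ is within $o(1)$ of
that of $(X'_{-\ell:0},S'_0)$. Hence the events
$\{X'_{-\ell:0}\in\phi(\sigma)\}$ and $\{S'_0=\sigma\}$ disagree with probability
$o(1)$. On a history where $\{\eps=\phi(\sigma)\}$ and $\{\epsilon=\sigma\}$
disagree, the former two events disagree for at least half the values of $\ell$.
Markov's inequality proves (b).

The same voting argument, applied to the pairs $(u-\ell,\ell)$ in the sample
itself, gives a fact needed later:
\begin{equation}\label{eq:insample}
\#\bigl\{u\le N:\ \one[\eps(X_{<u})=\phi(\sigma)]\ne\one[S_u=\sigma]\bigr\}=o(N).
\end{equation}

\emph{(c) and (d)} By Lemma~\ref{lem:sync}, choose $K$ with
$\limsup\Ph(D>K/\sqrt L)<\pi(\sigma)/4$. By Lemma~\ref{lem:match}, for large $N$
more than half the weight of $\phi(\sigma)$ lies on suffixes with
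$d_L(q_w,\sigma)\le K/\sqrt L$. Thus
\[
|\mathrm{med}(\phi(\sigma),a)-\sigma(a)|\le2K/\sqrt L=o(r).
\]
Since $r\to0$, an edge is eventually drawn exactly when $\sigma(a)>0$. The
normalizing sum is $1+O(L^{-1/2})$, which proves (d).

Now let $\sigma(a)>0$ and $\sigma'=\sigma\cdot a$. The score of a possible target
$c'$ is $\Ph(W\in\phi(\sigma),Y=a,Wa\in c')$. The event
$\{W\in\phi(\sigma),Y=a\}$ differs by probability $o(1)$ from
$\{B=\sigma,Y=a\}$, whose probability tends to $\pi(\sigma)\sigma(a)>0$.
Replacing $\ell$ by $\ell+1$ gives
\[
\Ph\bigl(B=\sigma,\,Y=a,\,Wa\notin\phi(\sigma')\bigr)
\le\Ph\bigl(B=\sigma',\,W\notin\phi(\sigma')\bigr)+1/L\to0 .
\]
So the score of $\phi(\sigma')$ has a positive limit, while the sum of all other
scores tends to zero. This proves (c).

\emph{(e)} For large $N$ the counterparts are distinct. By \eqref{eq:heavy} and
\eqref{eq:beta}, their total weight is at least $1-\beta>1-r$. Every estimated
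state has weight at least $r$, so there are no others. Apply (c).
\end{proof}

\subsection{Convergence of the Statistical Complexity}

Let $z(w)$ be the weight of the state containing $w$, or $r$ if $w$ is never
assigned. Then $r\le z\le1$ and $\Ch=\Eh\log(1/z(W))$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
\emph{Countable processes, lower bound.} Keep only the terms of $\Ch$ belonging
to the counterparts of finitely many states. Part (b) gives
$\liminf\Ch\ge\Cmu$.

\emph{Countable processes, upper bound.} We may assume $\Cmu<\infty$. We must
show that small states do not inflate the entropy. The argument adapts the
analysis of greedy minimum-entropy set cover by \citet{CFJ08}. We claim that,
for all $\sigma$ and $y>0$,
\begin{equation}\label{eq:greedy}
\Ph(G_\sigma,\ z(W)\le y)\le y .
\end{equation}
Let $U=\{w\in\Suff_\sigma:z(w)\le y\}$, which we may assume nonempty. If some
member of $U$ is assigned, consider the first round in which this happens. All
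of $U$ was then contained in one candidate set, and the winning set had weight at
most $y$. So $\omega(U)\le y$. If no member is assigned, the stopping rule gives
$\omega(U)<r\le y$. This proves \eqref{eq:greedy}.

For any event $G\subseteq G_\sigma$ of probability $g$, it follows that
\begin{equation}\label{eq:tail}
\Eh\Bigl[\log\frac1{z(W)};\,G\Bigr]\le\int_0^\infty\min(g,e^{-u})\,du
=g\log\frac eg\le g\log\frac1{\pi(\sigma)}+\pi(\sigma).
\end{equation}
The last step is $\log x\le x/e$, with $x=e\pi(\sigma)/g$.

Fix a finite set $F$ of states, and split the expectation $\Ch$ into four parts.
\begin{itemize}
\item The event $\{D>r\}$ contributes at most $\beta\log(1/r)$, which tends to
zero by \eqref{eq:beta}.
\item For $\sigma\in F$, the contribution of $G_\sigma\cap\{W\in\phi(\sigma)\}$
tends to $\pi(\sigma)\log(1/\pi(\sigma))$.
\item For $\sigma\in F$, the rest of $G_\sigma$ has probability $g\to0$, and
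contributes at most $g\log(e/g)\to0$.
\item By \eqref{eq:tail}, the events $G_\sigma$ with $\sigma\notin F$ contribute
at most $\Eh[\log(1/\pi(B));B\notin F]+1-\pi(F)$.
\end{itemize}
By the ergodic theorem, $\limsup\Ch\le\Cmu+1-\pi(F)$. Let $F$ exhaust the states.

\emph{Other processes.} By Proposition~\ref{prop:dichotomy}, $\pi$ has no atoms.
We first show that $\Eh D\to0$. Let $\overline B=\Eh[B\mid W]$, an average of
distributions. Apply Lemma~\ref{lem:azuma} to the $L$ labelings of a history by
its last $\ell$ symbols, $0\le\ell<L$. Shifting the time range by $\ell$ changes
its bound by at most $4L/n$, and gives $\Eh\,d_L(q_W,\overline B)\to0$.

Let $f_j$ be the conditional law of the future given the last $j$ symbols, and
let $e_j=\Exp\,d(S_0,f_j(X_{-j:0}))$. By martingale convergence, $e_j\to0$.
Except on the event $\ell<j$, of probability $j/L$, the value of $f_j$ at time
$t+\ell$ is a function of $W$. Convexity and the ergodic theorem give
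\[
\Eh\,d(\overline B,f_j)\le\Eh\,d(B,f_j)+j/L\to e_j .
\]
Hence $\limsup\Eh D\le2e_j$ for every $j$, and $\Eh D\to0$.

Choose $r'\to0$ with $\Ph(D>r')\to0$. Suppose that, along a subsequence, some
estimated state $c$ has weight at least $\gamma>0$. On $\{W\in c,D\le r'\}$, the
values of $B$ lie in a set of $d$-diameter at most $4r+2r'+2^{-L}$. By
compactness these sets converge to a point along a further subsequence. The law
of $B$ converges weakly to $\pi$, so every closed ball about that point has
$\pi$-measure at least $\gamma$. The point is then an atom, a contradiction. Thus
$\max_wz(w)\to0$ and $\Ch\to\infty$.
\end{proof}

\subsection{Faster Rates under Finite Complexity}

The error $L^{-1/2}$ comes from using windows of length about $L$. When $\Cmu$ is
finite, most windows of length $L^2$ stay within a set of states small enough to
be learned. We cannot count words that long, but we can find a distribution which
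dominates most of them.

\begin{proof}[Proof of Theorem~\ref{thm:fast}(a)]
\emph{The estimator.} Put $\tau=L^2$, $n'=N-\tau$, and $x_t=X_{t:t+\tau}$ for
$1\le t\le n'$. Let $\mathcal E$ be the set of complete deterministic automata
with states $\{1,\dots,\lfloor\sqrt N\rfloor\}$, a start state, and a weight in
$\{1,\dots,N+1\}$ on each edge. After normalizing the weights at each state, each
$M\in\mathcal E$ defines a positive distribution on $\Alph^\tau$. We have
$\log|\mathcal E|=O(\sqrt N\log N)$.

We run the Soft-Bayes update of \citet{OLL17} on each residue class of times
modulo $\tau$. Let $v_1,\dots,v_\tau$ be uniform on $\mathcal E$, and set
\[
R_t=\sum_Mv_t(M)\,M,\qquad
v_{t+\tau}(M)=\frac{v_t(M)}2\Bigl(1+\frac{M(x_t)}{R_t(x_t)}\Bigr).
\]
Each $v_t$ is a probability vector, and $R_t$ is $\Filt_t$-measurable. Write
$R_{t,\ell}=R_t\cdot X_{t:t+\ell}$. The estimate for state $c$ and symbol $a$ is
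the median of $R_{t,\ell}(a)$ over those pairs $t\le n'$, $L\le\ell<\tau$ for
which $\eps(X_{<t+\ell})=c$.

\emph{Domination.} No entry of $v_t$ exceeds one. So, for large $N$ and every
$M\in\mathcal E$,
\begin{equation}\label{eq:soft}
\sum_{t\le n'}\log\Bigl(1+\frac{M(x_t)}{R_t(x_t)}\Bigr)
\le n'\log2+\tau\log|\mathcal E|\le n'.
\end{equation}
Since $\log(1/\pi(S_0))$ is integrable and $V$ exhausts the states, the ergodic
theorem gives
\[
\#\{u\le N:S_u\notin V\}
\le\frac1{L\log k}\sum_{u\le N}\one[S_u\notin V]\log\frac1{\pi(S_u)}=o(N/L).
\]
Let $V_j$ be the set of states reachable from $V$ in at most $j$ steps. For $j<L$
we have $|V_j|\le k^{2L}\le\sqrt N$. The layers $V_{j+1}\setminus V_j$ are
disjoint, so for some $j<L$ the layer is visited only $o(N/L^2)$ times. A window
which starts in $V$ and leaves $V_j$ must visit this layer. Hence there are only
$o(N)$ such windows of length $\tau$.

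For $\sigma\in V$, let $M_\sigma\in\mathcal E$ copy the true machine on $V_j$,
starting from $\sigma$. Give symbol $a$ at state $\sigma'$ the weight
$\lfloor N\sigma'(a)\rfloor+1$, and complete the transitions arbitrarily. On a
window which starts at $\sigma$ and stays in $V_j$,
\[
M_\sigma(x_t)\ge(1+k/N)^{-\tau}\sigma(x_t)\ge\tfrac12\sigma(x_t).
\]
The choice of $j$ depends on the sample, which is harmless because
\eqref{eq:soft} holds for all $M$ at once. For an integer $\lambda\ge2$, it shows
that $M_\sigma(x_t)>\lambda R_t(x_t)$ on at most a fraction $1/\log\lambda$ of
the windows. Thus, for each finite set $F$ of states,
\begin{equation}\label{eq:domlong}
\limsup\frac1{n'}\#\{t:S_t(x_t)>2\lambda R_t(x_t)\}
\le1-\pi(F)+\frac{|F|}{\log\lambda}.
\end{equation}

\emph{From domination to prediction.} We use the Hellinger supermartingale
\citep[cf.][]{Vovk87}. Define
\[
h_{t,\ell}=1-\sum_a\sqrt{S_{t+\ell}(a)R_{t,\ell}(a)},\qquad
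Z_t=\sqrt{\frac{R_t(x_t)}{S_t(x_t)}}\;\exp\sum_{\ell<\tau}h_{t,\ell}.
\]
Then $Z_t$ is a product of $\tau$ factors whose successive conditional
expectations are $(1-h_{t,\ell})e^{h_{t,\ell}}\le1$. Hence
$\Prob(Z_t>\lambda\mid\Filt_t)\le1/\lambda$. Also $Z_t$ is
$\Filt_{t+\tau}$-measurable. Azuma's inequality on residue classes, as in
Lemma~\ref{lem:azuma}, shows that almost surely the fraction of $t$ with
$Z_t>\lambda$ has upper limit at most $1/\lambda$.

Outside this set of windows and the set in \eqref{eq:domlong}, we have
$\sum_\ell h_{t,\ell}\le\log\lambda+\frac12\log(2\lambda)$. Both exceptional
fractions can be made as small as we wish, by choosing $F$ and then $\lambda$.
Moreover $|R_{t,\ell}(a)-S_{t+\ell}(a)|\le\sqrt{2h_{t,\ell}}$. Given $\sigma$,
Markov's inequality therefore provides a $K$ such that, for large $N$,
\[
|R_{t,\ell}(a)-S_{t+\ell}(a)|\le K/\sqrt\tau=K/L
\]
on all but a fraction $\pi(\sigma)/4$ of the pairs. By \eqref{eq:insample}, the
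pairs used for the median at $\phi(\sigma)$ form a fraction $\pi(\sigma)+o(1)$ of
all pairs, and all but a vanishing fraction of them have $S_{t+\ell}=\sigma$. So
the median is within $K/L$ of $\sigma(a)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}(b)]
Run the estimated machine through the data from each of its states. Keep the path
with the greatest likelihood under $\widehat p$, and count its edges. By
Theorem~\ref{thm:main}, the graph is eventually correct and $\widehat p$
converges. In particular the procedure takes linear time.

Fix a starting state, and let $S'_t$ be its path in the true graph. The pair
$(S_t,S'_t)$ is a finite Markov chain, killed if $S'_t$ reads a forbidden symbol.
Almost surely it is killed, or reaches the diagonal and stays there, or enters a
closed irreducible class off the diagonal. A killed path has likelihood zero. In
a closed class off the diagonal, some pair has different next-symbol
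distributions, since otherwise induction on word length would make two distinct
states equal. By the ergodic theorem, such a path loses a positive amount of
log-likelihood per symbol against the true path. Replacing the true
probabilities by $\widehat p$ changes this amount by $o(1)$. So for large $N$ the
selected path is one of finitely many which coincide with the true path after a
finite time.
\end{proof}

The symbols emitted at successive visits to a state are independent and
identically distributed. For finite machines, the recovered counts therefore give
$\sqrt N$-consistent, asymptotically normal estimates, and the usual multinomial
confidence regions are asymptotically valid.

\subsection{Lower Bounds}

To prove Theorem~\ref{thm:lower}, we interrupt a given machine about once every
$\log N$ steps. After each interruption the process usually resumes the machine,
but occasionally emits a decoy. The decoys are chosen to cancel a change in
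$\theta$ exactly, as in lower bounds for contaminated samples \citep{CGR18}.
Determinism forces the process to announce which stretches are decoys. It does so
in a code whose keys, being $3\log_2N$ bits long, are unlikely to repeat in the
sample. A category argument then yields one process which is difficult at
infinitely many sample sizes.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: a space of machines.} Describe a machine with states in
$\{0,1,2,\dots\}$ by its stationary edge probabilities $\nu(i,a,j)$, regarded as
a point of $\ell^1$. Write $\nu(i)$ for the state probabilities and $H(\nu)$ for
their entropy, and call state $0$ the \emph{root}. We require that $\nu$ be a
probability vector, that the flow into each state equal the flow out, that each
pair $(i,a)$ have at most one successor, and that $\nu(0)\ge2/3$. These
conditions are closed. We also require that each state either have probability
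zero or be reachable from the root. This is a $G_\delta$ condition, and together
with stationarity it gives irreducibility. The resulting space is therefore
completely metrizable.

By Proposition~\ref{prop:present}, each $\nu$ generates a countable ergodic
process $\Prob_\nu$ with a dominant state, with $\Cmu\le H(\nu)$, and with
$\theta(\nu)=\sum_j\nu(0,0,j)/\nu(0)$. The function $\theta$ is continuous. So is
the law of $X_1\cdots X_N$, by Scheff\'e's lemma applied to state paths.

Set $H_0=\infty$ for part (a) and $H_0=1$ for part (b). Call $\nu$
\emph{admissible} if $\nu(0)>2/3$, $H(\nu)<H_0$, the root can emit both $0$ and
$1$, and some other state of positive probability has a forbidden symbol. Finite
admissible machines exist. For instance, let the root loop on $0$ with
probability $0.9$, and otherwise emit $10$ through a second state. Let
$\mathcal M$ be the closure of the finite admissible machines in our space. It is
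a Baire space, and $H\le H_0$ on $\mathcal M$ by Fatou's lemma.

Infinite admissible machines also lie in $\mathcal M$. To see this, keep a large
finite set of states and redirect all edges leaving it to the root. As the set
grows, the expected number of visits to each state per excursion from the root
increases to its original value. So the truncations converge to $\nu$ in
$\ell^1$. Their state probabilities are bounded by $\nu(i)/\nu(0)$, so their
entropies converge to $H(\nu)$ by dominated convergence. They are thus eventually
admissible.

The sets
\[
\mathcal O_m=\bigl\{\nu\in\mathcal M:\
\Prob_\nu(|T_N-\theta(\nu)|>\rho_N)>1/3\ \text{ for some }N\ge m\bigr\}
\]
are open, because each probability here is lower semicontinuous in $\nu$. By
Baire's theorem, it suffices to show that they are dense. Fix a finite admissible
$\nu$, with a symbol $a^*$ forbidden at a state $i^*\ne0$. Constants below may
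depend on $\nu$.

\emph{Step 2: parameters.} Let $\kappa=\lceil3\log_2N\rceil$, and let
$s=s_N\ge1/\kappa$ tend to zero. Put
\[
(\eta,\zeta)=\Bigl(\frac s\kappa,\ s\Bigr)\ \text{ in part (a)},\qquad
(\eta,\zeta)=\Bigl(\frac s{\kappa^2},\ \frac s{\log\kappa}\Bigr)\ \text{ in part (b)},
\qquad\delta=\zeta\sqrt\eta .
\]
Thus $\delta$ is $s^{3/2}/\sqrt\kappa$ or $s^{3/2}/(\kappa\log\kappa)$. By the
hypothesis on $\rho_N$, we can let $s$ tend to zero so slowly that
$\delta>2\rho_N$ for large $N$.

\emph{Step 3: runs.} For $b\in\{0,1\}$, modify $\nu$ in two places. At the root,
move probability $b\delta$ from symbol $1$ to symbol $0$. At $i^*$, emit $a^*$
with probability $\eta$, and multiply the other probabilities by $1-\eta$. A
\emph{run} is the word emitted from the root up to and including the first
emission of $a^*$ at $i^*$. Let $\Gamma^b$ be its law.

A run consists of a first passage to $i^*$, a geometric number of returns to
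$i^*$, and a final symbol. The passage and return times have uniformly
exponential tails. So the mean run length is at least $1/\eta$, and its $j$th
moment is $O(\eta^{-j})$. Each visit to the root contributes $O(\delta^2)$ to the
relative entropy between $\Gamma^0$ and $\Gamma^1$, which is therefore
$O(\delta^2/\eta)=O(\zeta^2)$. This also bounds
$\sum_x\bigl(\sqrt{\Gamma^0(x)}-\sqrt{\Gamma^1(x)}\bigr)^2$. By the
Cauchy--Schwarz inequality,
\begin{equation}\label{eq:moments}
\sum_x|x|^j\,|\Gamma^0(x)-\Gamma^1(x)|=O(\zeta\eta^{-j}),\qquad j=0,1,2.
\end{equation}
Let $\gamma>0$ be the total variation distance between $\Gamma^0$ and $\Gamma^1$.
Define the \emph{decoy} law $\Theta^b=(\Gamma^{1-b}-\Gamma^b)_+/\gamma$. Then
\begin{equation}\label{eq:same}
\frac{\Gamma^b+\gamma\Theta^b}{1+\gamma}=\frac{\max(\Gamma^0,\Gamma^1)}{1+\gamma}
\qquad\text{for both values of }b.
\end{equation}

\emph{Step 4: the perturbed machines.} Given $b$ and a function
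$f:\{0,1\}^\kappa\to\{0,1\}$, concatenate independent \emph{cycles} of the
following form. Draw a uniform key $y\in\{0,1\}^\kappa$, and an independent flag
$\xi\in\{0,1\}$ which is $1$ with probability $\gamma/(1+\gamma)$. Emit a
\emph{header} consisting of the symbol $0$, the key $y$, and the bit
$f(y)\oplus\xi$. Then emit a run, drawn from $\Gamma^b$ if $\xi=0$ and from
$\Theta^b$ if $\xi=1$.

A deterministic machine $\nu_{b,f}$ generates this process. Runs with $\xi=0$ use
the states of $\nu$, under their original names. The header uses $2^{\kappa+1}$
new states, one for each of its proper prefixes, and the complete header
determines $\xi$. A decoy uses new states $(i,n_0,n_1)$, where $i$ is the state
reached in $\nu$ and $n_a$ counts the emissions of $a$ at the root so far. These
suffice because $\Theta^b(x)/\Gamma^b(x)$ depends only on the final counts. The
machine is irreducible and positive recurrent, and its root emits $0$ with
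probability $\theta(\nu)+b\delta$.

The mean cycle length is at least a constant times $1/\eta$. So header states
have total probability $m_h=O(\kappa\eta)\to0$. By \eqref{eq:moments}, decoy
states have total probability $m_d=O(\zeta)\to0$. The flows out of the original
states are proportional to those of the finite machine in Step 3, with its new
edge returned to the root. That machine converges to $\nu$. Hence
$\nu_{b,f}\to\nu$ in $\ell^1$, uniformly in $b$ and $f$.

We next bound the entropy. The original states contribute $H(\nu)+o(1)$. The
header states contribute at most
$m_h\log(2^{\kappa+1}/m_h)=O(\kappa^2\eta)+o(1)$. For the decoy states,
\eqref{eq:moments} with $j=2$ gives
\[
\sum_{i,n_0,n_1}\nu_{b,f}\bigl((i,n_0,n_1)\bigr)\,(n_0+n_1)=O(\zeta/\eta).
\]
Apply the log-sum inequality with reference weights $\eta^2e^{-\eta(n_0+n_1)}$,
whose total is $O(1)$. The decoy states contribute at most
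\[
2m_d\log(1/\eta)+O(\zeta)+m_d\log(O(1)/m_d)=O(\zeta\log(1/\eta))+o(1).
\]
So $H(\nu_{b,f})$ is always finite. In part (b) we have $\kappa^2\eta=s$ and
$\zeta\log(1/\eta)\le3s$, whence $H(\nu_{b,f})\le H(\nu)+o(1)<1$. The first header
state forbids the symbol $1$. In both parts, therefore, every $\nu_{b,f}$ is
admissible for large $N$, and belongs to $\mathcal M$.

\emph{Step 5: indistinguishability.} Choose $f$ uniformly at random. In the
stationary process, the cycle covering time $1$ is biased by its length, time $1$
is uniformly placed within it, and later cycles are independent. The sample is a
function of this offset and the first $N$ cycles. Headers have fixed length, so
by \eqref{eq:same} the joint law of the offset and the $N$ runs does not depend on
$b$. The keys are uniform and independent of each other, the offset, the runs,
and the flags. They are all distinct except with probability at most
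$N^22^{-\kappa}\le1/N$. Given distinct keys, the bits $f(y)\oplus\xi$ are
independent fair bits, whatever the runs and flags.

The laws of $X_1\cdots X_N$ for $b=0$ and $b=1$, each averaged over $f$, are
therefore within total variation $1/N$. The two values of $\theta$ differ by
$\delta>2\rho_N$, so no estimate is within $\rho_N$ of both. For some $b$ and
$f$, the error probability is thus at least $\frac12(1-1/N)>1/3$. Letting
$N\to\infty$ shows that $\nu$ is in the closure of every $\mathcal O_m$. Finite
admissible machines are dense in $\mathcal M$, so each $\mathcal O_m$ is dense.
Any point of $\bigcap_m\mathcal O_m$ has the required properties.
\end{proof}

The two exponents have a simple origin. A key of $\kappa$ bits takes $\kappa$
steps to emit, and occupies memory of order $\kappa$ while it is emitted. With
unlimited complexity, a process can afford a key about every $\kappa$ steps. With
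finite complexity, it can afford one only about every $\kappa^2$ steps. The
uncertainty in $\theta$ is roughly the inverse square root of this spacing.

\section{Comparison with Earlier Techniques}
\label{sec:compare}

\subsection{Finite-State Reconstruction}

CSSR \citep{SSC02,SS04} is the closest ancestor of our algorithm, and we take
from it the representation of states by sets of suffixes. Its tests ask whether
two suffixes have exactly the same morph. In a machine without synchronizing
words, suffixes that almost certainly lead to the same state will generally fail
such a test, given enough data. Our tolerance is set by the synchronization error
instead.

Finite machines without synchronizing words have been treated before. Observers
who know such a machine synchronize to it exponentially fast \citep{TC11}.
\citet{WF94} recover irreducible aperiodic unifilar sources by minimizing a
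description length over machines. \citet{Deb21} gives a strongly consistent but
computationally intractable estimator of the number of states. Most recently,
\citet{Wie26} proves graph recovery by minimum distance, for classes with
prescribed bounds on the number of states, the smallest probabilities, and the
separation. That paper asks for one data-driven estimator covering all finite
machines, for rates, and for a practical search. Theorems~\ref{thm:main}(e)
and~\ref{thm:fast}(b) provide the first two, and replace the search by a
linear-time procedure. Its explicit stability bounds, uniform over a class, have
no counterpart here. None of these works recovers an infinite machine.

\subsection{Context Trees and Memory Words}

\citet{CT06} estimate context trees of unbounded depth, recovering each fixed
truncation. \citet{MW07} estimate the memory length of every finitarily Markovian
process, that is, one whose prediction is almost surely fixed by a finite suffix.
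Their result needs no mixing rate, and is the nearest precedent for
Theorem~\ref{thm:main} in that respect. Both approaches look for words after
which the earlier past is irrelevant. The process of Section~\ref{sec:example}
has no such words.

\subsection{Approximation of Predictive States}

\citet{LC21} show that predictive distributions can be approximated from finite
histories in the weak topology, for general stationary ergodic processes.
\citet{WS26} obtain rates for conditional distributions under regularity
conditions on a finite-dimensional state space. Both allow real-valued
observations, which we do not. Such approximations do not decide which histories
have \emph{equal} predictions, and so do not yield the graph or $\Cmu$.
\citet{Lohr09} proved that $\Cmu$ is lower semicontinuous. This prevents
underestimation in the limit, but does not prevent the overestimation which
Theorem~\ref{thm:main}(a) must exclude. We know of no published estimator of
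$\Cmu$ that is consistent for all ergodic processes, and of no earlier universal
rate, or matching lower bound, for the transition probabilities of infinite
machines.

\section{Conclusion}

\subsection{Future Directions}

For finite $\Cmu$, a factor $\log\log N$ separates our bounds, and the estimator
attaining $1/\log N$ takes time $\exp(O(\sqrt N\log N))$. It would be useful to
close the gap, and to know whether that rate is attainable in polynomial time. We
claim no rate for $\widehat\pi$ or $\Ch$. All our guarantees are asymptotic, and
the constants in $L$ and $r$ were chosen to simplify the proofs. A useful
implementation would need longer suffixes and a tolerance fitted to the data, and
we have not tested one.

\subsection{Summary}

If an ergodic process on a finite alphabet has even one causal state of positive
probability, its entire $\epsilon$-machine can be identified in the limit from a
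single sample path. One linear-time algorithm does this for all such processes,
and estimates the statistical complexity of every ergodic process. The best rate
for the transition probabilities that holds across all countable machines is
$(\log N)^{-1/2}$. Finite statistical complexity doubles the exponent, and
finitely many states restore the parametric rate.

\end{document}
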